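# Infinitely divisible privacy without limits: sharp two-sided bounds for arbitrary compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $f$-differential privacy, the guarantee of a composition is the tensor product of the trade-off functions of its steps. Pandey, Maleki and Kulkarni (2025) showed that if $f_n(0)=1$ and $f_n^{\otimes n}$ converges, then the limit is infinitely divisible. We replace this limit theorem by a sharp inequality for every finite composition of nearly perfect steps.

Let $f_1,\dots,f_n$ be arbitrary trade-off functions, each of total variation at most $\tau$. We construct an explicit infinitely divisible trade-off function within Le Cam distance $C\tau$ of $f_1\otimes\cdots\otimes f_n$, where $C$ is an absolute constant. Moreover, each of the two curves lies above the other once the latter is composed with a single $(0,\delta)$-DP step. Here $\delta\le C\tau(1+|\Lambda|)$, and $|\Lambda|$ is at most a constant times the sum of the squared Hellinger distances. We assume neither identical steps, nor convergence, nor absolute continuity, nor moments. Both bounds are of optimal order among all infinitely divisible baselines. Up to logarithms, the result extends to adaptively chosen steps with a fixed total Lévy–Khintchine measure.

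## 1 Introduction, previous work, and our contributions

A sensitive dataset is rarely queried once. It typically supports many releases, each revealing very little, and the curator must account for what they reveal together. In the $f$-DP framework of Dong et al. (2022), step $i$ is described by a trade-off function $f_i$, and the joint release by $f_1\otimes\cdots\otimes f_n$. One would like to replace this product by a curve from a structured family, and to know what the replacement costs.

### 1.1 From Gaussian limits to infinitely divisible limits

Dong et al. (2022) proved a central limit theorem for composition, with a Berry–Esseen bound under third-moment conditions. Pandey et al. (2025, Theorem 6) went beyond the Gaussian case: pointwise limits of $f_n^{\otimes n}$ with $f_n(0)=1$ are infinitely divisible. The corresponding qualitative theory for arrays of experiments is in Le Cam (1986) and Janssen et al. (1985). Poisson limits also occur for shuffled counts (Shvets, 2026). A limit theorem alone, however, says nothing about a given finite composition.

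Two general quantitative tools are available.

The first is Poissonization of the sample size. For identical steps, the bounds on the information in additional observations (Le Cam, 1974; Mammen, 1986) lead to an error of order $n^{-1/2}$.

The second is the solution of Kolmogorov's second uniform limit problem by Zaitsev and Arak (1983). If each of several independent summands leaves $[-r,r]$ with probability at most $p$, where $r\le1/2$, then their sum is within Lévy distance $C(p+r\log(1/r))$ of an infinitely divisible law. For privacy losses of steps with total variation $\tau$ one can take $p\asymp\tau/r$, which gives order $\sqrt{\tau\log(1/\tau)}$. The approximating law need not be the law of a log-likelihood ratio.

### 1.2 Our contribution: a baseline with a guarantee

- **A sharp inequality for arbitrary compositions.** Theorem 4 gives an error linear in $\tau$, uniformly in the number of steps. It controls Bayes risks in *relative* error at every prior, so it yields exact inequalities in the Blackwell order. The limit theorem follows (Corollary 6).
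- **Optimality.** Theorem 7 shows that no infinitely divisible curve improves the order of either bound. In the Bernoulli example of Pandey et al. (2025), the distance to the infinitely divisible class has exact order $1/n$, while ordinary Poissonization has error at least $cn^{-1/2}$.
- **Beyond tensor products.** Theorem 8 allows each trade-off function to depend on earlier outputs, at the price of a factor $\log^2(1/\tau)$.

## 2 Hypothesis testing-based privacy: definitions and motivations

We write $a\lesssim b$ or $a=O(b)$ for $|a|\le Cb$. Constants are absolute, except that they may depend on $K$ when a bound $|\Lambda|\le K$ is in force.

### 2.1 Basics of trade-off functions and two distances

The trade-off function $f=T(P,Q)$ maps $\alpha$ to the least type II error of a level-$\alpha$ test of $P$ against $Q$. It is dual to the Bayes risk (Torgersen, 1991):
$$b_f(p)=\int\min\{(1-p)\,dP,\;p\,dQ\},\qquad f(\alpha)=\sup_{0<p<1}\frac{b_f(p)-(1-p)\alpha}{p}.\tag{1}$$
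In particular, $f\ge g$ if and only if $b_f\ge b_g$. The tensor product is the trade-off function of the product measures.

Let $\tau(f)$ be the total variation distance between $P$ and $Q$, and let $f_{0,\delta}(\alpha)=(1-\delta-\alpha)_+$. An $(\varepsilon,\delta)$-DP step has $\tau(f)\le\delta+\varepsilon/2$. Any mechanism run on a subsample of rate $q$ has $\tau(f)\le q$.

Under $P$, the privacy loss $X=\log(dQ/dP)$ takes values in $[-\infty,\infty)$. For $0\le\operatorname{Re}z<1$, put $H_f(z)=\mathbb E_P[e^{zX};X>-\infty]$. This transform is multiplicative under $\otimes$, and its values on a vertical line determine $f$. Fubini's theorem and the Cauchy–Schwarz inequality give, respectively,
$$H_f(z)=z(1-z)\int_0^1b_f(p)\,p^{-1-z}(1-p)^{z-2}\,dp\qquad(0<\operatorname{Re}z<1),\tag{2}$$
$$\tfrac12\min(p,1-p)\,H_f(\tfrac12)^2\le b_f(p)\le H_f(\tfrac12).\tag{3}$$

For $f,g\not\equiv0$, we use the Le Cam distance of binary experiments and its relative version:
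$$\Delta(f,g)=\sup_p|b_f(p)-b_g(p)|,\qquad \mathsf d(f,g)=\sup_{0<p<1}\Big|\log\frac{b_f(p)}{b_g(p)}\Big|.$$

**Lemma 1** (Basic properties of $\mathsf d$).

1. With $\delta=1-e^{-s}$, we have $\mathsf d(f,g)\le s$ if and only if $f\ge g\otimes f_{0,\delta}$ and $g\ge f\otimes f_{0,\delta}$.
2. $\mathsf d(f\otimes f',g\otimes g')\le\mathsf d(f,g)+\mathsf d(f',g')$.
3. $|b_f-b_g|\le\mathsf d(f,g)\max(b_f,b_g)$ and $\|f-g\|_\infty\le\mathsf d(f,g)$.

*Proof.* The risk $b_{f\otimes h}(p)$ is the expectation of $b_f$ at the posterior produced by the experiment $h$. This gives part 2. It also gives $b_{f\otimes f_{0,\delta}}=(1-\delta)b_f$, hence part 1. Part 3 follows from $1-e^{-s}\le s$, the bound $b_f(p)\le p$, and (1). ∎

### 2.2 Infinitely divisible trade-off functions and the Lévy–Khintchine formula

The class $\mathcal I_T$ of Pandey et al. (2025) consists of the curves $T(P,Q)$ with $P$ infinitely divisible on $\mathbb R$ and $dQ=e^x\,dP$. We parametrize a jump $x$ by $\eta\in(-1,1)$ through $x(\eta)=\log\frac{1+\eta}{1-\eta}$, and set
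$$\phi_z(\eta)=(1-\eta)^{1-z}(1+\eta)^z,\qquad \phi_z(\pm1)=0,\qquad \ell_z(\eta)=\phi_z(\eta)-1+(1-2z)\eta.$$
For a finite measure $\Lambda$ on $[-1,1]$, with total mass $|\Lambda|$, let
$$\Psi_\Lambda(z)=\int\ell_z(\eta)\,\eta^{-2}\,\Lambda(d\eta).$$
At $\eta=0$ the integrand is given its limiting value $-2z(1-z)$.

**Lemma 2.** There is a unique trade-off function $g_\Lambda$ with $H_{g_\Lambda}=e^{\Psi_\Lambda}$. It satisfies $g_\Lambda\otimes g_{\Lambda'}=g_{\Lambda+\Lambda'}$ and $g_\Lambda(0)=e^{-2\Lambda\{1\}}$. Moreover, $\mathcal I_T=\{g_\Lambda:\Lambda\{\pm1\}=0\}$.

*Proof.* An infinitely divisible $X$ with $\mathbb Ee^X=1$, Gaussian variance $\sigma^2$ and Lévy measure $\varrho$ satisfies
$$\log\mathbb Ee^{zX}=-\tfrac{\sigma^2}2z(1-z)+\int\big(e^{zx}-1-z(e^x-1)\big)\varrho(dx)$$
(Sato, 1999, Theorem 25.17). This equals $\Psi_\Lambda(z)$ when $\sigma^2=4\Lambda\{0\}$ and $\varrho$ is the image of $(1-\eta)\eta^{-2}\Lambda(d\eta)$ on $0<|\eta|<1$. The integrability conditions on $\varrho$ say exactly that $\Lambda$ is finite. Atoms of mass $c$ at $1$ and at $-1$ correspond to the factors $T(\delta_0,\mathrm{Pois}(2c))$ and $T(\mathrm{Pois}(2c),\delta_0)$. ∎

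We call all the curves $g_\Lambda$ infinitely divisible. They include $f_{0,\delta}$ for $\delta<1$. Since $\ell_{1/2}(\eta)=\sqrt{1-\eta^2}-1$,
$$e^{-|\Lambda|}\le H_{g_\Lambda}(\tfrac12)\le e^{-|\Lambda|/2}.\tag{4}$$

### 2.3 The hazard measure of a private step

Let $f=T(P,Q)$ with $\tau(f)\le\tau\le1/4$. Under $(P+Q)/2$, the variable $\xi=\frac{dQ-dP}{dQ+dP}\in[-1,1]$ satisfies
$$\mathbb E\xi=0,\qquad\mathbb E|\xi|=\tau(f),\qquad H_f(z)=\mathbb E\phi_z(\xi).$$
Rank the outcomes by decreasing $|\xi|$, breaking ties with independent randomness. The rank $U$ is uniform on $(0,1)$, and $|\xi|$ is a nonincreasing function of $U$.

**Definition 3** (Hazard measure). Put $m(s)=\mathbb E[\xi\mid U>s]$ and $m=m(U)$, and define
$$\eta=\frac{\xi-m}{1-\xi m},\qquad w=\frac{1-\xi m}{1-m^2},\qquad \nu_f(\cdot)=\mathbb E[w;\,\eta\in\cdot\,],\qquad\Lambda_f(d\eta)=\eta^2\,\nu_f(d\eta).$$

**Intuition.** Direct computation gives
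$$w(1\pm\eta)=\frac{1\pm\xi}{1\pm m},\qquad\phi_z(\xi)=\phi_z(m)\,w\,\phi_z(\eta).\tag{5}$$
Think of $U$ as the time at which the outcome is announced. The two ratios in (5) are then its hazard rates under $Q$ and $P$, multiplied by $1-U$. The curve $g_{\Lambda_f}$ compares two Poisson processes with these intensities.

The map $\xi\mapsto\xi-m$ is the hazard transform of Ritov and Wellner (1988) and Efron and Johnstone (1990). Our choice of ordering makes it centre each outcome by the mean of the *less revealing* ones. Classical accompanying laws use one centring constant per summand instead, and are sensitive to its choice (Zaitsev, 2013). For symmetric $f$ we have $m\equiv0$, and the construction is ordinary Poissonization.

**Basic bounds.** Monotonicity of $|\xi|$ in $U$ gives $|m|\le\min(\tau,|\xi|)$ and $U|\xi|\le\tau$. Therefore
$$|w-1|\le2\tau,\qquad|\eta|\le3|\xi|,\qquad U|\eta|\le3\tau,\qquad\mathbb E|\eta|\le3\tau,\tag{6}$$
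$$|\Lambda_f|\le14\,\mathbb E\xi^2\le14\tau,\qquad H_f(\tfrac12)\le e^{-\mathbb E\xi^2/2}\le e^{-|\Lambda_f|/28}.\tag{7}$$
In particular, $|\Lambda_f|\le28(1-H_f(\frac12))$, a constant times the squared Hellinger distance.

## 3 Technical results

**Theorem 4.** There are absolute constants $\tau_0,C>0$ with the following property. Let $n\ge1$, and let $f_1,\dots,f_n$ be any trade-off functions with $\tau(f_i)\le\tau\le\tau_0$. Put $F=f_1\otimes\cdots\otimes f_n$ and $\Lambda=\sum_i\Lambda_{f_i}$. Then
$$\mathsf d(F,g_\Lambda)\le C\tau(1+|\Lambda|)\qquad\text{and}\qquad\Delta(F,g_\Lambda)\le C\tau.$$
Consequently, $\|F-g_\Lambda\|_\infty\le C\tau(1+|\Lambda|)$, and with $\delta=1-e^{-C\tau(1+|\Lambda|)}$,
$$F\ge g_\Lambda\otimes f_{0,\delta}\qquad\text{and}\qquad g_\Lambda\ge F\otimes f_{0,\delta}.$$

**Notation on the imaginary axis.** In this section $\phi,\ell,H,\Psi$ are evaluated at $z=it$ unless an argument $z$ is shown. For $|t|\ge2$, Taylor expansion gives
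$$|\phi-1|\lesssim\min(1,|t\eta|),\qquad|\ell|\lesssim|t\eta|\min(1,|t\eta|),\qquad|\phi-1|^2\lesssim\eta^2-\operatorname{Re}\ell.\tag{8}$$
For $|\eta|<1$ we have $-\operatorname{Re}\ell=(1-\eta)(1-\cos tx(\eta))$. For $|\eta|\le1/2$ we have $2|\eta|\le|x(\eta)|\le3|\eta|$. Hence, for every $t$,
$$-\operatorname{Re}\ell\asymp t^2\eta^2\qquad\text{if }|\eta|\le\tfrac12\text{ and }|t\eta|\le1.\tag{9}$$

To a measure $\Lambda$ we attach
$$A(t)=-\operatorname{Re}\Psi_\Lambda(it),\qquad B(R)=R^2\Lambda[-\tfrac1R,\tfrac1R],\qquad M(R)=\int\min(R^2,\eta^{-2})\,d\Lambda,$$
and $I_\gamma(R)=\int_{-R}^Re^{-\gamma A(t)}dt$. A subscript $f$ refers to $\Lambda_f$. Note that $B\le M$, and that $B(|t|)\lesssim A(t)$ for $|t|\ge2$.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$, and put $\chi_R(t)=\chi(t/R)$.

Let $\mathcal W$ be the Banach algebra of restrictions to $[-4,4]$ of Fourier transforms of finite complex measures. The norm is the infimum of the total variation norms of the representing measures. Every $H_f$ has norm at most $1$.

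Finally, with primes denoting an independent copy, define a measure on $[-1,1]^2$ by
$$\Gamma_f(\cdot)=\mathbb E\big[ww';\ (\eta,\eta')\in\cdot\,,\ U'\le U\big].$$
The proof uses the following lemma, proved right after the theorem, and three analytic lemmas from Appendix A.

**Lemma 5** (One step). There is an absolute $c_0\in(0,1)$ such that the following hold whenever $\tau(f)\le\tau\le1/4$.

1. For Borel functions $h,v$, with norms taken with respect to $\nu_f$,
$$\int|\eta\,h(\eta)\,v(\eta')|\,d\Gamma_f\lesssim\tau\min\big(\|h\|_2\|v\|_2,\ \|h\|_1\|v\|_\infty\big).\tag{10}$$
2. $\|H_f-e^{\Psi_f}\|_{\mathcal W}\lesssim\tau|\Lambda_f|$.
3. For $2\le|t|\le c_0/\tau$, we have $H_f=\exp(\Psi_f+\mathcal E_f)$, where
$$\mathcal E_f=-\int\ell(\eta)\big(\phi(\eta')-1\big)\,d\Gamma_f+O\big(\tau|t|B_f(|t|)+\tau^2t^2M_f(|t|)\big).\tag{11}$$
The modulus of the integrand has integral $O(\tau|t|B_f(|t|))$ over $\{|t\eta|\le1\}$. Moreover,
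$$|\mathcal E_f|\lesssim\tau|t|\sqrt{(A_f(t)+|\Lambda_f|)M_f(|t|)}+\tau^2t^2M_f(|t|).\tag{12}$$

*Proof of Theorem 4.* Write $g=g_\Lambda$, $\Psi=\Psi_\Lambda$, $\nu=\sum_i\nu_{f_i}$ and $\Gamma=\sum_i\Gamma_{f_i}$. By Cauchy–Schwarz, (10) also holds for the pair $(\Gamma,\nu)$.

**Step 1: reduction to bounded mass.** It suffices to prove
$$|b_F(p)-b_g(p)|\lesssim\tau(1-p)\qquad\text{when }|\Lambda|\le2.\tag{13}$$
Indeed, exchanging the two hypotheses reflects $\xi$, $\eta$ and $\Lambda$. Since $\ell_z(-\eta)=\ell_{1-z}(\eta)$, it also exchanges the hypotheses of $g$. So (13) holds with $\min(p,1-p)$ in place of $1-p$. By (3) and (4), $|b_F/b_g-1|\lesssim\tau$, and thus $\mathsf d(F,g)\lesssim\tau$ for small $\tau$.

In general, each $|\Lambda_{f_i}|\le1$ by (7), so the steps can be split into at most $1+|\Lambda|$ groups of mass at most $2$. Lemma 1(2) gives the bound on $\mathsf d$. Lemma 1(3), with (3), (4) and (7), then gives
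$$\Delta(F,g)\lesssim\tau(1+|\Lambda|)e^{-|\Lambda|/28}\lesssim\tau.$$
The remaining assertions follow from Lemma 1.

**Step 2: low and high frequencies.** Assume $|\Lambda|\le2$. Define $R_*$ and $M_*=M(R_*)$ by
$$\tau R_*\sqrt{1+M_*}=c_0.\tag{14}$$
For small $\tau$ we have $R_*\ge8$. With $\zeta=\chi_{R_*}-\chi_4$, Lemma 10 bounds $\sup_p|b_F-b_g|/(1-p)$ by a constant times
$$\|H_F-e^\Psi\|_{\mathcal W}+\sup_u\Big|\int\zeta\,\frac{H_F-e^\Psi}{it(1-it)}\,e^{-itu}dt\Big|+R_*^{-2}\int_{-R_*}^{R_*}\big(|H_F|+e^{-A}\big)dt.\tag{15}$$
The first term is $O(\tau)$, by Lemma 5(2) and telescoping the product.

For $2\le|t|\le R_*$ we have $H_F=e^{\Psi+\mathcal E}$ with $\mathcal E=\sum_i\mathcal E_{f_i}$. By (12), Cauchy–Schwarz and (14),
$$|\mathcal E|\lesssim\tau|t|\sqrt{(1+A)M_*}\le\sqrt{1+A},\qquad\text{so}\qquad|\mathcal E|\le A/4+O(1).\tag{16}$$
Hence $|H_F|\lesssim e^{-A/2}$. This also holds for $|t|\le2$, where $A\lesssim1$. By Lemma 11(1) and (14), the last term of (15) is
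$$\lesssim R_*^{-2}I_{1/2}(R_*)\lesssim\frac1{R_*\sqrt{1+M_*}}\lesssim\tau.$$

**Step 3: linearization.** For $l\ge0$ let $J_l=\{2^{-l-1}<|\eta|\le2^{-l}\}$, and set
$$L_l=\int_{\eta\in J_l}\ell(\eta)\big(\phi(\eta')-1\big)\,d\Gamma,\qquad L=\sum_{l\ge0}(1-\chi_{2^l})L_l.$$
If $\chi_{2^l}(t)\ne0$, then $|t\eta|\le1$ on $J_l$. So Lemma 5(3) gives
$$\mathcal E=-L+O\big(\tau|t|B(|t|)+\tau^2t^2M_*\big).$$
Now use $|e^{\mathcal E}-1-\mathcal E|\le|\mathcal E|^2e^{|\mathcal E|}$, together with (16) and $B(|t|)\lesssim A(t)$. For $2\le|t|\le R_*$ we obtain
$$|H_F-e^\Psi+Le^\Psi|\lesssim\Big(\tau^2t^2M_*+\tau|t|\min\{1,B(|t|)\}\Big)e^{-A/2}.$$

We integrate this against $t^{-2}$. The first summand contributes $\tau^2M_*I_{1/2}(R_*)\lesssim\tau$. For the second, note that $B(|t|)\le4B(2^j)$ when $2^j\le|t|\le2^{j+1}$, and that $I_{1/2}(2^{j+1})\lesssim I_{1/2}(2^j)$ by Lemma 9(1). Its contribution is therefore $O(\tau)$ by Lemma 11(3).

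It remains to show that $\sum_l|S_l|\lesssim\tau$ uniformly in $u$, where
$$S_l=\int\zeta\,(1-\chi_{2^l})\,\frac{L_l\,e^{\Psi-itu}}{it(1-it)}\,dt.$$
Only the finitely many $l$ with $2^l<2R_*$ matter.

**Step 4: one scale of jumps.** Put $\nu_l=\nu(J_l)$ and $\beta_l=\min(\nu_l,\sqrt{\nu_l})$. We claim that for *every* $R\ge2^l$,
$$|S_l|\lesssim\tau\beta_l\Big(\int_{2^{l-1}\le|t|\le R}e^{-A/2}\frac{dt}{|t|}+\frac{I_{1/2}(R)}R\Big).\tag{17}$$
By (8) and (10),
$$\int_{\eta\in J_l}|\eta|\,|\phi(\eta')-1|\,d\Gamma\lesssim\tau\beta_l\sqrt{1+A}.\tag{18}$$
Insert $1=\chi_R+(1-\chi_R)$ into $S_l$. Since $|\ell|\lesssim|t\eta|$, the part with $\chi_R$ is bounded by the first term of (17).

For the other part, write $\ell=(\phi-1-\eta)+2(1-it)\eta$. Accordingly, $L_l=N_l+2(1-it)\Theta_l$, where
$$\Theta_l=\int_{\eta\in J_l}\eta\,\big(\phi(\eta')-1\big)\,d\Gamma.$$
By (18), $|N_l|\lesssim2^l\tau\beta_l\sqrt{1+A}$. By Lemma 9(1), the contribution of $N_l$ is
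$$\lesssim\tau\beta_l2^l\int_{|t|\ge R/2}e^{-A/2}\,t^{-2}\,dt\lesssim\tau\beta_l\,I_{1/2}(R)/R.$$

Taking absolute values in the $\Theta_l$ term would lose a logarithm. We show instead that $\Theta_le^{\Psi/2}$ is the Fourier transform of a signed measure of total variation $O(\tau\beta_l)$.

By (10), the functional $v\mapsto\int_{\eta\in J_l}\eta\,v(\eta')\,d\Gamma$ equals $\int v\theta\,d\nu$ for a real function $\theta$ with $\|\theta\|_2\lesssim\tau\sqrt{\nu_l}$ and $\|\theta\|_1\lesssim\tau\nu_l$. So $\Theta_l=\int(\phi-1)\theta\,d\nu$ is the transform of a measure of total variation at most $3\|\theta\|_1$. As $e^{\Psi/2}$ is the transform of a subprobability measure, this gives the bound $O(\tau\nu_l)$.

For the other bound, let $(\eta_j)$ be a Poisson process with the finite intensity $\nu/2$, and put
$$\Phi=e^{\frac12(1-2it)\int\eta\,d\nu}\prod_j\phi(\eta_j),\qquad Z=\sum_j\theta(\eta_j)-\tfrac12\int\theta\,d\nu.$$
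The exponential formula gives $\mathbb E\Phi=e^{\Psi/2}$, and Mecke's formula gives $2\mathbb E[\Phi Z]=\Theta_le^{\Psi/2}$. We can write $\Phi=We^{itY}$, where $W\ge0$ and $Y\in\mathbb R$ do not depend on $t$, and
$$\mathbb EW^2\le\exp\Big(\int\eta\,d\nu+\tfrac12\int\big((1-\eta)^2-1\big)d\nu\Big)=e^{|\Lambda|/2}.$$
The total variation is thus at most $2\mathbb E[W|Z|]\lesssim\|\theta\|_2\lesssim\tau\sqrt{\nu_l}$, as required.

Integrating against this signed measure only shifts $u$. So the contribution of $\Theta_l$ is at most a constant times
$$\tau\beta_l\sup_{u'}\Big|\int\zeta(1-\chi_{2^l})(1-\chi_R)\,e^{\Psi/2-itu'}\frac{dt}t\Big|\lesssim\tau\beta_l\frac{I_{1/2}(R)}R,$$
by Lemma 9(3). This proves (17).

**Step 5: summing over scales.** We use $\nu_l\le4^{l+1}\Lambda(J_l)$.

If $l=0$ or $\Lambda(J_l)<4^{-l}$, then $\beta_l\lesssim\min\{1,B(2^l)\}$. Take $R=2^l$ in (17). By Lemma 11(3), these indices contribute $O(\tau)$ in total.

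Assign every other index $l$ to the class $j\in\mathbb Z$ defined by $4^{-j}\le\Lambda(J_l)<4^{1-j}$. Then $j\le l$ and $\beta_l\lesssim2^{l-j}$. Fix a nonempty class, let $k$ be its largest member, and use $R=2^k$ in (17) for all its members. Since $\sum_{l:\,2^{l-1}\le|t|}2^l\le4|t|$ and $\sum_{l\le k}2^l\le2R$, the class contributes
$$\lesssim\tau2^{-j}I_{1/2}(2^k)\lesssim\tau2^{-j}I_{1/4}(2^j).$$
The second inequality is Lemma 11(2), which applies because $\Lambda(J_k)\ge4^{-j}$. The same fact, with $j\le k$, gives $B(2^j)\ge1$. By Lemma 11(3), the sum over all nonempty classes is $O(\tau)$. This proves (13). ∎

*Proof of Lemma 5.* **Part 1.** Let $V(s)=\mathbb E[w|v(\eta)|;U\le s]$. By (6), the left side of (10) is
$$\mathbb E\big[w|\eta h(\eta)|V(U)\big]\le3\tau\,\mathbb E\big[w|h(\eta)|\,V(U)/U\big].$$
Clearly $V(s)/s\lesssim\|v\|_\infty$. Hardy's inequality and conditional Jensen give
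$$\int_0^1(V(s)/s)^2\,ds\le4\int_0^1V'(s)^2\,ds\lesssim\|v\|_2^2.$$
Both bounds follow.

**An exact identity.** For any real $t$, define
$$G(s)=\mathbb E[\phi(\xi);U\le s]+(1-s)\phi(m(s)),\qquad\text{so that}\quad G(0)=1,\quad G(1)=H_f.$$
The second summand is $\bar P^{1-it}\bar Q^{it}$, where $\bar P(s)=\mathbb E[1-\xi;U>s]$ and $\bar Q(s)=\mathbb E[1+\xi;U>s]$. By (5), its derivative is, almost everywhere,
$$-\phi(m(s))\,\mathbb E\big[w\{(1-it)(1-\eta)+it(1+\eta)\}\mid U=s\big].$$
Thus $G$ is Lipschitz and
$$G'(s)=\phi(m(s))\,\mathbb E[w\ell(\eta)\mid U=s].\tag{19}$$

**Part 2.** The function $t\mapsto it$ belongs to $\mathcal W$. So $\eta\mapsto\phi(\eta)=(1-\eta)e^{itx(\eta)}$ is a smooth $\mathcal W$-valued map on $(-1,1)$, bounded in norm by $2$. By Taylor's theorem,
$$\|\phi(\eta)-1\|_{\mathcal W}\lesssim|\eta|,\qquad\|\ell(\eta)+2it(1-it)\eta^2\|_{\mathcal W}\lesssim|\eta|^3.\tag{20}$$
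In particular, $\|\ell(\eta)\|_{\mathcal W}\lesssim\eta^2$. Integrating (19) gives
$$H_f-1-\Psi_f=\mathbb E[(\phi(m)-1)w\ell(\eta)],$$
which has norm $O(\tau|\Lambda_f|)$. Finally, $\|e^{\Psi_f}-1-\Psi_f\|_{\mathcal W}\lesssim|\Lambda_f|^2\lesssim\tau|\Lambda_f|$ by (7).

**Part 3.** Write $G(s)=\phi(m(s))(1+\rho(s))$. Since $\phi(m(\cdot))=1+O(\tau|t|)$, (5) and (6) give
$$\rho(s)=\mathbb E\Big[\frac{\phi(\xi)}{\phi(m(s))}-1;\,U\le s\Big]=D(s)+O(\tau|t|s),$$
where $D(s)=\mathbb E[w(\phi(\eta)-1);U\le s]$. By (6) and (8), both $D$ and $\rho$ are $O(\min(s,\tau|t|))$. For small $c_0$, therefore, $|\rho|\le1/2$ and $(1+\rho)^{-1}=1-D+O(\tau|t|s)$.

Now $H_f=\exp\int_0^1G'/G$, and by (19),
$$\int_0^1\frac{G'}G=\mathbb E\frac{w\ell(\eta)}{1+\rho(U)}=\Psi_f-\mathbb E[w\ell(\eta)D(U)]+O\big(\tau|t|\,\mathbb E[wU|\ell(\eta)|]\big).$$
The middle expectation is the integral in (11). In the error term, use $|\ell|\lesssim t^2\eta^2$ when $|t\eta|\le1$, and $U|\ell|\lesssim\tau|t|$ otherwise. This proves (11).

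The assertion about $\{|t\eta|\le1\}$ follows from $\int|\phi-1|\,d\nu_f\lesssim\tau|t|$. For (12), apply (10) with $h=\min(1,|t\eta|)$ and $v=\phi-1$, and use (8) and $B_f\lesssim\sqrt{A_fM_f}$. ∎

### 3.1 Some consequences for limits of compositions

Theorem 4 contains the qualitative limit theorem, in the general form known from the theory of experiments.

**Corollary 6.** Suppose $f_{n1}\otimes\cdots\otimes f_{nk_n}$ converges pointwise to a trade-off function $f_\infty\not\equiv0$, and $\max_i\tau(f_{ni})\to0$. Then $f_\infty=g_\Lambda$ for some $\Lambda$. For $f_n^{\otimes n}$, the condition $\tau(f_n)\to0$ is automatic.

*Proof.* Pointwise convergence of trade-off functions to a trade-off function is uniform, so the Bayes risks converge. Let $\Lambda_n=\sum_i\Lambda_{f_{ni}}$. By Theorem 4, $b_{g_{\Lambda_n}}\to b_{f_\infty}$. By (3) and (4), $|\Lambda_n|$ is bounded, so a subsequence converges weakly to some $\Lambda$.

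For $0<\operatorname{Re}z<1$, the function $\ell_z/\eta^2$ is continuous on $[-1,1]$. Hence (2) and dominated convergence give $H_{f_\infty}(z)=e^{\Psi_\Lambda(z)}$.

For the last assertion, (3) and (7) give $b_{f_n^{\otimes n}}\le e^{-n\tau(f_n)^2/2}$. ∎

**The contiguity assumption.** By Lemma 2, $\Lambda\{1\}=0$ exactly when $f_\infty(0)=1$. So $f_n^{\otimes n}(0)\to1$ can replace $f_n(0)=1$, as Pandey et al. (2025) anticipated.

Neither condition excludes an atom at $-1$. For example, $f_n=T(\mathrm{Ber}(1/n),\delta_0)$ has $f_n(0)=1$, and $f_n^{\otimes n}\to T(\mathrm{Pois}(1),\delta_0)$. Their theorem should therefore be read with the value $-\infty$ allowed for the limiting privacy loss.

## 4 How close an infinitely divisible baseline can be

**Theorem 7** (Optimality). Let $f=T(\mathrm{Ber}(\tau),\mathrm{Ber}(2\tau))$, so that $\tau(f)=\tau$. There is $c>0$ such that the following hold for all sufficiently small $\tau$ and every infinitely divisible trade-off function $g$.

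1. $\mathsf d(f^{\otimes n},g)\ge cn\tau^2$ for every $n$.
2. $\Delta(f^{\otimes n},g)\ge c\tau$ if $\tau=1/n$.

Here $|\Lambda|\le14n\tau$ by (7). So part 1 matches the bound $C\tau(1+|\Lambda|)$ for all $n\ge1/\tau$, and part 2 matches the bound $C\tau$.

*Proof.* Under the null, the privacy loss of $f^{\otimes n}$ is $X=n\log\frac{1-2\tau}{1-\tau}+hN$. Here $N\sim\mathrm{Bin}(n,\tau)$, and $h\to\log2$ as $\tau\to0$. For $\lambda\in\{1/6,-1\}$, put $y_0=e^{\lambda h}$ and
$$\Pi(y)=y(y-1)^2(y-y_0)^2=\sum_{k=1}^5c_ky^k,\qquad\mathcal D(Y)=\sum_{k=1}^5c_k\log\mathbb Ee^{k\lambda Y}.$$
We have $\sum c_k=\sum kc_k=0$ and $\sum k^2c_k=\Pi''(1)\ge0$. So an infinitely divisible $Y$ with these moments finite, Gaussian variance $\sigma^2$ and Lévy measure $\varrho$ satisfies
$$\mathcal D(Y)=\tfrac12\sigma^2\lambda^2\Pi''(1)+\int\Pi(e^{\lambda x})\,\varrho(dx)\ge0.\tag{21}$$
When $\lambda>0$, an atom at $-\infty$ multiplies all five moments by one constant and leaves $\mathcal D$ unchanged. On the other hand, $\Pi(y_0)=0$. So with $s=\tau/(1-\tau)$,
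$$\mathcal D(X)=n\sum_kc_k\log(1+sy_0^k)=-\tfrac12ns^2\,\Pi(y_0^2)+O(ns^3)\le-c'n\tau^2.\tag{22}$$

**Part 1.** Take $\lambda=1/6$. By (2), $|\log H_{f^{\otimes n}}(k/6)-\log H_g(k/6)|\le\mathsf d(f^{\otimes n},g)$. Now compare (21) and (22).

**Part 2.** Suppose that along a subsequence there are infinitely divisible $g_n$ with $\epsilon=\Delta(f^{\otimes n},g_n)=o(1/n)$. Constants below may depend on this sequence, but not on $n$. The privacy loss of $g_n$ under the null is the value $Y_1$ of a Lévy process $(Y_s)$, which may jump to $-\infty$. By (1),
$$\big|\mathbb E(a-e^{Y_1})_+-\mathbb E(a-e^X)_+\big|\le(1+a)\epsilon\qquad(a>0).\tag{23}$$
Since $X\ge-2$, the choice $a=e^{-2}$ gives $\mathbb P(Y_1\le-3)\lesssim\epsilon$.

Also by (23), $Y_1$ has the same real-valued weak limit as $X$. Convergence at time one implies weak convergence of Lévy processes (Jacod and Shiryaev, 2003, Corollary VII.3.6). So for some fixed $r$ and all large $n$,
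$$\mathbb P\big(\sup\nolimits_{s\le1}|Y_s|\le r\big)\ge\tfrac12.$$

Let $Y'$ be $Y$ with all jumps below $-2r-3$ deleted. It satisfies the same inequality, and it is independent of the deleted jumps. Hence $\mathbb P(Y_1'\ne Y_1)\le2\mathbb P(Y_1\le-3)\lesssim\epsilon$.

Let $\varsigma$ be the first time $Y'$ falls below $-r-3$. The strong Markov property gives $\mathbb P(\varsigma\le1)\le2\mathbb P(Y_1'\le-3)\lesssim\epsilon$. The moment $\mu=\mathbb Ee^{-5Y_1'}$ is finite because the negative jumps are bounded (Sato, 1999, Theorem 25.3). As $Y'_\varsigma\ge-3r-6$,
$$\mathbb E[e^{-5Y_1'};\varsigma\le1]=\mathbb E[e^{-5Y'_\varsigma}\mu^{1-\varsigma};\varsigma\le1]\lesssim\epsilon(1+\mu).$$
On $\{\varsigma>1\}$ the variable $e^{-5Y_1'}$ is bounded by a constant. It follows first that $\mu\lesssim1$, and then that $\mathbb E[e^{-5Y_1'};Y_1'\le-3]\lesssim\epsilon$.

For $1\le k\le5$, take $V\in C^2[0,\infty)$ with $V(y)=y^{-k}$ for $y\ge e^{-3}$. Then $V(y)=\int_0^\infty(a-y)_+V''(a)\,da$ and $\int(1+a)|V''(a)|\,da<\infty$. By (23) and the preceding bounds,
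$$\mathbb Ee^{-kY_1'}=\mathbb EV(e^{Y_1})+O(\epsilon)=\mathbb Ee^{-kX}+O(\epsilon).$$
The moments on the right have positive finite limits. With $\lambda=-1$, (21) and (22) now give $c'/n\le\mathcal D(Y_1')-\mathcal D(X)=O(\epsilon)$, a contradiction. ∎

**Ordinary Poissonization is not enough.** Take $\tau=1/n$ above, and run the step a $\mathrm{Pois}(n)$ number of times. The privacy loss $Y$ then contains an independent summand $N_0\log\frac{n-2}{n-1}$ with $N_0\sim\mathrm{Pois}(n-1)$.

Let $y_*$ be the least value of $e^X$. It tends to $e^{-1}$ and has probability at least $1/4$. In contrast, $\mathbb P(|e^Y-y_*|\le a)\lesssim a\sqrt n+n^{-1/2}$ for small $a$. The tent $(a-|y-y_*|)_+$ is a second difference of the functions in (23). Taking $a$ to be a small multiple of $n^{-1/2}$ shows that the Le Cam error is at least $c\sqrt\tau$. So the centring $m$ in Definition 3 cannot be dropped.

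## 5 Infinite divisibility beyond tensor products

Consider $n$ outputs produced in sequence, in countable spaces to avoid questions of measurability. Given the past, output $k$ has one conditional law under each hypothesis. Let $f_k$ be their trade-off function, which now depends on the past. Let $F$ be the trade-off function of the whole transcript.

The *charge* $\Lambda_k$ of step $k$ is $\Lambda_{f_k}$, with any part of its mass in $[-\tau,\tau]$ moved to the origin. This choice may also depend on the past. It lets very small jumps of different sizes share one Gaussian account.

**Theorem 8.** Let $|\Lambda|\le K$ and $\tau\le\tau_0(K)$. Suppose that along every transcript $\tau(f_k)\le\tau$ for all $k$, and $\sum_k\Lambda_k=\Lambda$. Then
$$\mathsf d(F,g_\Lambda)\le C_K\,\tau\log^2(1/\tau).$$

Qualitative martingale theorems of this kind go back to Brown and Eagleson (1971). Tran et al. (2026) give a rate for adaptive composition with a Gaussian limit, under conditional third-moment bounds.

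*Proof.* Subscripts $k$, $\ge k$ and $>k$ refer to $\Lambda_k$ and its tail sums.

For $2\le|t|\le c_0/\tau$, moving mass to the origin leaves $B(|t|)$ and $M(|t|)$ unchanged. It changes $A$ by a bounded factor, by (9), and changes $\Psi$ by $O(\tau|t|B_k(|t|))$, by Taylor expansion. In $\mathcal W$ it changes $\Psi$ by $O(\tau|\Lambda_k|)$, by (20). So Lemma 5(2) and (12) hold with $\Lambda_k$ in place of $\Lambda_{f_k}$. The right side of (12) is $O(1)$, since $\nu_{f_k}$ has mass at most $3/2$.

Let $X_k$ be the privacy loss of the first $k$ outputs, and read $e^{itX_k}$ as $0$ when $X_k=-\infty$. Because the total charge is fixed, $\Psi_{>k}$ is known before output $k$ is drawn. Telescoping $\mathbb E_P[e^{itX_k}e^{\Psi_{>k}}]$ gives
$$H_F-e^\Psi=\sum_k\mathbb E_P\big[e^{itX_{k-1}}(H_{f_k}-e^{\Psi_k})e^{\Psi_{>k}}\big].$$
Hence $\|H_F-e^\Psi\|_{\mathcal W}\lesssim\tau$. With $R_*$ as in (14) and $2\le|t|\le R\le R_*$, we also get
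$$|H_F-e^\Psi|\lesssim\tau R\;\mathbb E_P\sum_k\Big(\sqrt{(A_k+|\Lambda_k|)M_k(R)}+\tau RM_k(R)\Big)e^{-A_{\ge k}}.$$

Along a fixed transcript, group the indices by the integer $j$ with $2^j\le1+M_{\ge k}(R)<2^{j+1}$. By (14), there are $O(\log(1/\tau))$ groups, and each has $\tau R2^{j/2}\le1$. Within a group, $\sum M_k(R)\le2^{j+1}$. Moreover,
$$\sum_kA_ke^{-A_{\ge k}}\le\int_0^\infty e^{-x}dx=1.$$
By Cauchy–Schwarz, a group with last index $k'$ contributes $O(2^{j/2}e^{-A_{\ge k'}/2})$ to the sum. By Lemma 11(1) for $\Lambda_{\ge k'}$, its integral over $|t|\le R$ is $O(R)$. Therefore
$$\int_{2\le|t|\le R}|H_F-e^\Psi|\,dt\lesssim\tau R^2\log(1/\tau).$$

Summing over $R=2^{-i}R_*$ bounds the middle term of (15) by $O(\tau\log^2(1/\tau))$. The case $R=R_*$ and Lemma 11(1) bound the last term by $O(\tau\log(1/\tau))$. The first paragraph of Step 1 converts these estimates into the bound on $\mathsf d$. ∎

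## 6 Conclusion and future work

Every composition of nearly perfect steps is close to an explicit infinitely divisible baseline. The worst-case Le Cam error has the order of the largest total variation of a single step. The relative error has order $\tau(1+|\Lambda|)$, and it gives exact $f$-DP comparisons in both directions.

We have not tracked the constants, which would be needed for numerical accounting. We also do not know whether adaptivity requires a logarithmic loss, or whether the linear bound holds for experiments with more than two hypotheses.

## A Supplementary material

The **first** lemma rests on the concentration inequality of Esseen (1968). It says that a finite positive measure $\pi$ with Fourier transform $H$ satisfies
$$\sup_u\pi[u,u+1/R]\lesssim R^{-1}\int_{-R}^R|H|.$$

**Lemma 9.** Let $H$ be such a transform, and put $I=\int_{-R}^R|H|$. The following hold uniformly in $u\in\mathbb R$.

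1. If $H\ge0$, then $\int_{u-R}^{u+R}H\lesssim I$. This applies to $e^{-\gamma A}=|e^{\gamma\Psi/2}|^2$.
2. $\Big|\int\frac{1-\chi_R}{it(1-it)}He^{-itu}dt\Big|\lesssim I/R^2$.
3. If $\zeta$ is even, smooth and compactly supported, with $|t^j\zeta^{(j)}(t)|\lesssim1$ for $j\le2$, then $\big|\int\zeta(1-\chi_R)He^{-itu}\,dt/t\big|\lesssim I/R$.

*Proof.* Suppose $k$ is integrable and $|\hat k(x)|\le\kappa/(1+R^2x^2)$. Summing Esseen's bound over intervals of length $1/R$ gives
$$\Big|\int kHe^{-itu}dt\Big|=\Big|\int\hat k(x-u)\,\pi(dx)\Big|\lesssim\kappa I/R.$$

For part 1, take a translate of $k(t)=e^{-|t|/R}$, for which $\kappa=2R$.

In part 2, $\int|k|\lesssim R^{-1}$ and $\int|k''|\lesssim R^{-3}$. So $\kappa\lesssim1/R$.

In part 3, $\int|k''|\lesssim R^{-2}$ gives $|\hat k(x)|\lesssim(Rx)^{-2}$. As $k$ is odd, we also have $|\hat k(x)|=2|\int_0^\infty k(t)\sin(tx)\,dt|\lesssim1$. To see this, use $|\sin tx|\le|tx|$ for $t\le1/|x|$, and integrate by parts on the rest. So $\kappa\lesssim1$. ∎

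The **second** lemma passes from transforms to Bayes risks.

**Lemma 10.** For trade-off functions $F,g$ and $R\ge8$,
$$\sup_p\frac{|b_F-b_g|}{1-p}\lesssim\|H_F-H_g\|_{\mathcal W}+\sup_u\Big|\int(\chi_R-\chi_4)\frac{H_F-H_g}{it(1-it)}e^{-itu}dt\Big|+\frac1{R^2}\int_{-R}^R\big(|H_F|+|H_g|\big)dt.$$

*Proof.* Let $\pi_F$ be the null law of the privacy loss, restricted to $\mathbb R$. With $v(x)=\min(1,e^x)$ and $u=\log\frac{1-p}p$,
$$b_F(p)/(1-p)=\int v(x-u)\,\pi_F(dx).$$
Let $k$ be the Schwartz function with $\hat k=\chi_4$. The convolution $k*(\pi_F-\pi_g)$ depends only on $H_F-H_g$ on $[-4,4]$. So $v*k$ contributes at most $\|k\|_1\|H_F-H_g\|_{\mathcal W}$.

The function $v-v*k$ is continuous and integrable, and
$$\int(v-v*k)e^{-itx}dx=\frac{1-\chi_4}{it(1-it)}.$$
Apply Fourier inversion, write $1-\chi_4=(\chi_R-\chi_4)+(1-\chi_R)$, and use Lemma 9(2). ∎

The **third** lemma bounds the concentration of infinitely divisible laws. Parts 1 and 2 are Fourier forms of the inequalities of Esseen (1968) and Kesten (1969). Part 3 is what allows us to sum over scales without a logarithm.

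**Lemma 11.** Let $|\Lambda|\le K$, $\gamma\in\{\frac14,\frac12\}$ and $R\ge2$.

1. $I_\gamma(R)\lesssim R/\sqrt{1+M(R)}$.
2. If $r>0$ and $\Lambda[-1/R,1/R]\ge r^{-2}$, then $I_{1/2}(R)\lesssim I_{1/4}(r)$.
3. $\sum_{j\in\mathbb Z}\min\{1,B(2^j)\}\,2^{-j}I_\gamma(2^j)\lesssim1$.

*Proof.* **Part 2.** By (9), $A(t)\gtrsim t^2/r^2$ on $[-R,R]$. So $e^{-A/2}\le e^{-ct^2/r^2}e^{-A/4}$ there. Sum Lemma 9(1) over intervals of length $2r$.

**A reduction.** In part 3, the terms with $j\le0$ are at most $2K4^j$, which is summable. For the other terms, and for part 1, we may restrict $\Lambda$ to $[-\frac12,\frac12]$. This increases $I_\gamma$, preserves $B(R)$ for $R\ge2$, and lowers $M(R)$ by at most $4K$.

**Part 1.** Assume $M=M(R)\ge1$, since otherwise the claim is trivial. Put $a(t,\eta)=-\operatorname{Re}\ell/\min(R^2\eta^2,1)$, extended by continuity at $\eta=0$. Then $A(t)$ is the mean of $Ma(t,\eta)$ under the probability measure $M^{-1}\min(R^2,\eta^{-2})\Lambda(d\eta)$. By Jensen's inequality, it suffices to show
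$$\int_{-R}^Re^{-\gamma Ma(t,\eta)}dt\lesssim R/\sqrt M\qquad\text{for each }\eta.$$
If $R|\eta|\le1$, then $a\gtrsim t^2/R^2$. Otherwise $a\gtrsim1-\cos tx(\eta)$, whose period is at most $\pi R$. The bound follows in both cases.

**Part 3.** The function $e^{-\gamma A}$ is the characteristic function of a symmetric infinitely divisible variable $Z$. Put
$$q(R)=\mathbb E\frac1{1+R^2Z^2}=\frac1{2R}\int e^{-|t|/R}e^{-\gamma A(t)}dt\gtrsim\frac{I_\gamma(R)}R.$$
Since $0\le q\le1$, the sum telescopes once we show
$$q(R)-q(2R)\gtrsim\beta\,q(R),\qquad\beta=\tfrac12\min\{1,B(R)\}.\tag{24}$$

The part of $RZ$ coming from $|\eta|\le1/R$ has jumps of size at most $3$ and variance at least $B(R)/2$. Taking a fraction of it, we can write $RZ=Y+V$ in law. Here $Y$ and $V$ are independent, symmetric and infinitely divisible, with $\mathbb EV^2=\beta$ and $\mathbb EV^4\le9\beta+3\beta^2\le12\beta$.

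It follows that $\mathbb P(|V|\le5)\ge1/2$ and $\mathbb E[V^2;|V|\le5]\ge\beta/2$. By symmetry of $V$, for every real $y$,
$$\mathbb E\frac{(y+V)^2}{(1+(y+V)^2)^2}\gtrsim\frac{\mathbb E[(y+V)^2;|V|\le5]}{(1+y^2)^2}\gtrsim\frac\beta{1+y^2}.$$
Therefore
$$q(R)-q(2R)\ge\frac34\,\mathbb E\frac{(RZ)^2}{(1+(RZ)^2)^2}\gtrsim\beta\,\mathbb E\frac1{1+Y^2}\ge\beta\,q(R).$$
The last step holds because the characteristic function of $Y$ dominates that of $RZ$. This proves (24). ∎
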